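\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{A sharp threshold for summing the loop series on graphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The loop series expresses the partition function of a binary pairwise Markov random field through a fixed point of belief propagation.
Watanabe and Fukumizu wrote it as a polynomial with positive coefficients in the correlations $\beta_{ij}$ and the biases $\gamma_i$ of the beliefs.
We determine the bounds $|\beta_{ij}|\le\beta$, $|\gamma_i|\le\gamma$ under which it can be summed efficiently on graphs of maximum degree $\Delta\ge3$ and large constant girth.
For $\gamma=2\sinh u>0$ the threshold is $\beta_c=\sinh(2u/\Delta)/\sinh(2u-2u/\Delta)$.
For $\beta<\beta_c$, the partition function and the marginals can be approximated to any accuracy in deterministic polynomial time, whatever the signs of the couplings and fields.
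For $\beta>\beta_c$, approximating the partition function is NP-hard at every girth.
Without a girth assumption, the algorithm works for $\beta\le\beta_c/6$, and for $\beta\le(1-\delta)\beta_c$ if $\Delta$ is large in terms of $\gamma$ and $\delta$.
\end{abstract}

\section{Introduction}
A binary pairwise Markov random field (MRF) is an Ising model on a finite graph with arbitrary couplings and fields.
Its partition function $Z$ and its marginals are hard to compute.
They are often replaced by the Bethe approximation $Z_B$ and the beliefs, which come from a fixed point of loopy belief propagation (LBP) \cite{YFW}.

Chertkov and Chernyak \cite{CC} expanded $Z/Z_B$ in a finite series over the subgraphs without leaves, called generalized loops.
Watanabe and Fukumizu \cite{WF} showed that this series is a polynomial $\Theta$ with positive integer coefficients in two families of variables.
The variable $\beta_{ij}$ is the correlation coefficient of the belief on an edge, and $\gamma_i$ measures the bias of the belief at a node.
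They found a similar expansion of the marginals, and proposed studying the structure of $\Theta$ as a route to efficient approximation algorithms.

In this paper we find how large these variables may be for such an algorithm to exist.
The main result is theorem \ref{main}.
Consider the MRFs of maximum degree at most $\Delta\ge3$ that have a fixed point with $|\beta_{ij}|\le\beta$ and $|\gamma_i|\le\gamma$, and put
\begin{equation}
\beta_c=\beta_c(\Delta,\gamma):=\frac{\sinh(2u/\Delta)}{\sinh(2u-2u/\Delta)},
\qquad \gamma=2\sinh u>0. \label{betac}
\end{equation}
If $\beta<\beta_c$ and the girth exceeds a constant, then $Z$ and the marginals have a deterministic approximation scheme running in polynomial time.
If $\beta>\beta_c$, approximating $Z$ is NP-hard at every girth.
For graphs with short cycles we locate the threshold within a factor of $6$, and within a factor tending to $1$ as $\Delta\to\infty$ at fixed $\gamma$.

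The proof rests on the positivity of the coefficients.
The series of a frustrated model is dominated term by term by the series of a ferromagnet.
We do not count generalized loops.
Their total weight is bounded by applying the Lee--Yang theorem and correlation inequalities to this ferromagnet, and $\beta_c$ is the point where its external field changes sign.

Sharp computational thresholds are known for homogeneous antiferromagnets \cite{Weitz,Sly,LLY,SlySun}.
For general signs there is the criterion $(\Delta-1)\tanh|J_{ij}|<1$ on the couplings \cite{ZLB}.
These are conditions for uniqueness on trees, whereas the class below $\beta_c$ contains models with several LBP fixed points (section \ref{example}).
The algorithms of \cite{JS,LSS} also go beyond uniqueness, but they need ferromagnetic couplings and fields of one sign.
Truncated loop series were studied numerically in \cite{GMK}, and the series for independent sets was bounded at logarithmic girth in \cite{CCGSS}.
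Recent work on tensor networks \cite{MZ,MSTA} proves convergence when the loop weights decay fast enough to beat the number of subgraphs, which gives a sufficient condition.
The closest result is that of Patel, Regts and Stam \cite{PRS}.
They treat the Ising model in zero field, that is, the case $\gamma=0$, and obtain the asymptotically optimal radius $1/(\Delta-1)$.
To our knowledge the threshold was not known for any $\gamma>0$.

Section 2 recalls the loop series and states the main theorem.
Section 3 derives a convergence criterion from positivity, and section 4 verifies it for ferromagnets.
Section 5 treats the expansions below $\beta_c$, and section 6 gives the algorithm.
Section 7 shows that $\beta_c$ cannot be increased.

\section{Loop series and the threshold}
\subsection{Beliefs}
Let $G=(V,E)$ be a finite simple graph with $N$ nodes and degrees $d_i$.
Its girth is the length of a shortest cycle.
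An MRF on $G$ is a distribution
\begin{equation}
p(x)=\frac1Z\prod_{ij\in E}\psi_{ij}(x_i,x_j)\prod_{i\in V}\phi_i(x_i),\qquad x\in\{\pm1\}^V,
\end{equation}
with positive functions $\psi_{ij}$ and $\phi_i$.
Probability distributions $\{b_i,b_{ij}\}$ are called consistent if $b_{ij}$ has marginals $b_i$ and $b_j$.
The beliefs of an LBP fixed point are positive and consistent, and they satisfy \cite{YFW,WF}
\begin{equation}
\prod_{ij}\psi_{ij}\prod_i\phi_i=Z_B\prod_{ij}\frac{b_{ij}}{b_ib_j}\prod_i b_i. \label{repara}
\end{equation}
Conversely, every positive consistent family is a fixed point of the MRF with $\psi_{ij}=b_{ij}/(b_ib_j)$ and $\phi_i=b_i$, and it has $Z_B=1$.

Let $D$ denote the Kullback--Leibler divergence.
In terms of a fixed point $b$, the Bethe free energy of any consistent family $b'$ is
\begin{equation}
\mathcal F(b')=-\log Z_B+\sum_{ij}D(b'_{ij}\|b_{ij})-\sum_i(d_i-1)D(b'_i\|b_i). \label{bethe}
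\end{equation}

\subsection{The polynomial $\Theta$}
Put $\xi_i(x_i)=-x_i\sqrt{b_i(-x_i)/b_i(x_i)}$, which has mean $0$ and variance $1$ under $b_i$.
The variables of \cite{WF} are
\begin{equation}
\gamma_i=\frac{b_i(+)-b_i(-)}{\sqrt{b_i(+)b_i(-)}},\qquad
\beta_{ij}=\sum_{x_i,x_j}b_{ij}\,\xi_i\xi_j .
\end{equation}
We have $b_{ij}=b_ib_j(1+\beta_{ij}\xi_i\xi_j)$ and $\xi_i^2=\gamma_i\xi_i+1$.
Hence the $n$th moment of $\xi_i$ is $f_n(\gamma_i)$, where $f_0=1$, $f_1=0$ and $f_{n+1}(y)=yf_n(y)+f_{n-1}(y)$.
For $F\subset E$, expanding the product gives
\begin{eqnarray}
\Theta_F:=\sum_x\prod_{i\in V}b_i\prod_{ij\in F}(1+\beta_{ij}\xi_i\xi_j)=\sum_{C\subset F}r(C), \label{theta}\\
r(C):=\prod_{ij\in C}\beta_{ij}\prod_{i\in V}f_{d_i(C)}(\gamma_i), \nonumber
\end{eqnarray}
where $d_i(C)$ is the degree of $i$ in the edge set $C$.
By \eref{repara}, $Z=Z_B\Theta$ with $\Theta:=\Theta_E$.

Inserting $\xi_k$ in the sum over $x$ gives $\Theta^k_F=\sum_{C\subset F}r^k(C)$, where $r^k(C)$ has $f_{d_k(C)+1}$ in place of $f_{d_k(C)}$.
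The ratio $M_k:=\Theta^k_E/\Theta$ is the mean of $\xi_k$ under $p$, so the true marginal satisfies
\begin{equation}
p_k(+)-p_k(-)=\sqrt{b_k(+)b_k(-)}\,(\gamma_k-2M_k). \label{marginal}
\end{equation}
These are the expansions of \cite{WF}.
We regard $\Theta_F$ and $\Theta_F^k$ as polynomials in complex variables $\beta_{ij},\gamma_i$.
All their coefficients are non-negative.

\subsection{Statement of the threshold}
Let $\mathcal M(\Delta,\gamma,\beta)$ be the class of MRFs with rational $\psi_{ij},\phi_i$, on graphs of maximum degree at most $\Delta$, that have an LBP fixed point with all $|\gamma_i|\le\gamma$ and all $|\beta_{ij}|\le\beta$.

An \emph{approximation scheme} is a deterministic algorithm that takes an MRF and $\varepsilon\in(0,1)$, and returns $\log Z$ and every $p_k(+)$ within $\pm\varepsilon$.
It must run in time polynomial in the input size and $1/\varepsilon$.
The polynomial may depend on $\Delta,\gamma,\beta$.
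The fixed point is not part of the input.

\begin{thm}\label{main}
Let $\Delta\ge3$ and $\gamma>0$, and let $\beta_c$ be given by \eref{betac}.
\begin{enumerate}
\item If $\beta<\beta_c$, there is $g=g(\Delta,\gamma,\beta)$ such that the members of $\mathcal M(\Delta,\gamma,\beta)$ of girth at least $g$ have an approximation scheme.
\item The whole class $\mathcal M(\Delta,\gamma,\beta)$ has an approximation scheme if $\beta\le\beta_c/6$. For each $\delta\in(0,1)$, it also has one if $\beta\le(1-\delta)\beta_c$ and $\Delta\ge\Delta_0(\gamma,\delta)$.
\item If $\beta>\beta_c$, then for every $g$ there is $c>0$ such that approximating $Z$ within a factor $e^{cN}$ is NP-hard for the members of $\mathcal M(\Delta,\gamma,\beta)$ of girth at least $g$.
\end{enumerate}
\end{thm}
The function $\beta_c$ is continuous and strictly decreasing in $\gamma$, with limit $1/(\Delta-1)$ as $\gamma\to0$.
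In particular $\beta_c<1/(\Delta-1)$.

\section{Convergence from positivity}
For $U\subset V$, let $\Theta[U]$ be $\Theta_F$ with $F$ the set of edges inside $U$.
Let $V_C$ be the set of nodes met by an edge set $C$.
A hat denotes evaluation at non-negative values $\hat\beta_{ij},\hat\gamma_i$.

The next lemma turns a bound on the positive series into a bound on all the series it dominates.
Its induction is of the type used by Dobrushin for polymer models \cite{Dob}.

\begin{lem}\label{positivity}
Suppose that $\hat\Theta[U]\le(1+\eta)\hat\Theta[U\setminus v]$ whenever $v\in U\subset V$, and put $q=1/(1+2\eta)$.
On the polydisc $|\beta_{ij}|\le q\hat\beta_{ij}$, $|\gamma_i|\le\hat\gamma_i$ we have
\begin{equation}
\Theta\ne0,\qquad |\log\Theta|\le N,\qquad |M_k|\le\hat M_k,
\end{equation}
where $\log\Theta$ is the branch that vanishes when all $\beta_{ij}=0$.
\end{lem}
\begin{proof}
Separating the component that contains $v$ gives
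\begin{equation}
\Theta[U]=\Theta[U\setminus v]+\sum_C r(C)\,\Theta[U\setminus V_C], \label{recursion}
\end{equation}
where $C$ runs over the connected generalized loops inside $U$ with $v\in V_C$.
We first evaluate \eref{recursion} at the hatted values and divide by $\hat\Theta[U\setminus v]$.
Applying the hypothesis once for each node of $V_C$, we obtain
\begin{equation}
\sum_C\hat r(C)(1+\eta)^{1-|V_C|}\le\eta. \label{loopsum}
\end{equation}
A generalized loop has at least as many edges as nodes.
Therefore $|r(C)|\le q^{|V_C|}\hat r(C)$ on the polydisc.

We show by induction on $|U|$ that $\Theta[U]\ne0$ and
\begin{equation}
\left|\frac{\Theta[U]}{\Theta[U\setminus v]}-1\right|\le q\eta\qquad(v\in U). \label{ratio}
\end{equation}
We have $\Theta[\emptyset]=1$.
By the induction hypothesis, deleting a node from a proper subset of $U$ multiplies $|\Theta|$ by at most $1/(1-q\eta)$, and $1-q\eta=q(1+\eta)$.
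By \eref{recursion} and \eref{loopsum}, the left side of \eref{ratio} is at most
\[
\sum_C q^{|V_C|}\hat r(C)\,\bigl(q(1+\eta)\bigr)^{1-|V_C|}\le q\eta .
\]
Since $q\eta<1/2$, the induction is complete.
Adding the logarithms of $N$ successive ratios gives $|\log\Theta|\le N\log2$.

For the marginal we use $\Theta^k_E=\sum_Cr^k(C)\Theta[V\setminus V_C]$.
Here $C$ is non-empty and connected, $k\in V_C$, and $C$ has no leaf other than $k$.
Such a $C$ is not a tree, so again $|C|\ge|V_C|$. Thus
\[
|M_k|\le\sum_C\hat r^k(C)(1+\eta)^{-|V_C|}
\le\sum_C\hat r^k(C)\frac{\hat\Theta[V\setminus V_C]}{\hat\Theta[V]}=\hat M_k.
\]
\end{proof}

\section{Comparison with a ferromagnet}
\subsection{Reference models}
A \emph{reference model} on $G$ is an Ising model with weight $\exp(\sum J_{ij}x_ix_j+\sum h_ix_i)$, where $J_{ij}\ge0$ and $h_i\ge0$, together with a non-negative solution of the LBP equations
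\begin{equation}
\tanh w_{j\to i}=\tanh J_{ij}\,\tanh(u_j-w_{i\to j}),\qquad
u_i=h_i+\sum_{j:ij\in E}w_{j\to i}. \label{lbp}
\end{equation}
Its beliefs satisfy $\hat b_i\propto e^{u_ix_i}$ and
\begin{equation}
\hat\psi_{ij}:=\frac{\hat b_{ij}}{\hat b_i\hat b_j}\propto\exp(J_{ij}x_ix_j-w_{j\to i}x_i-w_{i\to j}x_j). \label{psihat}
\end{equation}
They give values $\hat\gamma_i=2\sinh u_i\ge0$ and $\hat\beta_{ij}\ge0$.

For $F\subset E$, let $p^F$ be the distribution $\hat\Theta_F^{-1}\prod_i\hat b_i\prod_{ij\in F}\hat\psi_{ij}$.
By \eref{psihat} it is the ferromagnet with couplings $J_{ij}$ on $F$ and fields
\begin{equation}
h_i^F=h_i+\sum_{j:ij\in E\setminus F}w_{j\to i}\ge h_i .
\end{equation}
Griffiths' inequality gives $p^F_k(+)\ge1/2$.
In particular $\hat M_k\le\hat\gamma_k/2$ by \eref{marginal}.

\subsection{The ends of a deleted edge}
The case of large girth in the next lemma is a form of the locality theorem of Dembo and Montanari \cite{DM}.
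We derive it from the Lee--Yang theorem, in the spirit of \cite{LSS}.

\begin{lem}\label{local}
For $h_0,K,\zeta>0$ there are $g$ and $J_0>0$ with the following property.
Let a reference model satisfy $h_i\ge h_0$ and $\sum_jJ_{ij}\le K$ for all $i$.
Suppose that $G$ has girth at least $g$, or that all $J_{ij}\le J_0$.
Then for all $F\subset E$ and $ij\in E\setminus F$,
\begin{equation}
\sum_{x_i,x_j}\bigl|p^F_{ij}(x_i,x_j)-\hat b_i(x_i)\hat b_j(x_j)\bigr|\le\zeta. \label{indep}
\end{equation}
\end{lem}
\begin{proof}
\emph{Large girth.}
Let $\partial_FS$ be the set of edges of $F$ with exactly one end in $S$, and put
\[
\Xi_F(z)=\sum_{S\subset V}\prod_{l\in S}z_l\prod_{e\in\partial_FS}e^{-2J_e}=A+z_iB,
\qquad R_F(z)=\frac{z_iB}{A},
\]
where $A$ and $B$ do not depend on $z_i$.
The Lee--Yang theorem \cite{LY} says that $\Xi_F\ne0$ when all $|z_l|<1$.
On this polydisc $A\ne0$ and $|B|\le|A|$, so $R_F$ is holomorphic and $|R_F|<1$.

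Put $\lambda=e^{-2h_0}$ and $z^F_l=e^{-2h^F_l}\le\lambda$.
Then $R_F(z^F)=p_i^F(-)/p_i^F(+)$.
Replacing $z^F_j$ by $0$ gives the same odds conditioned on $x_j=+1$.

Suppose $z_l=0$ outside a set $U$ containing $i$.
Then $\Xi_F$ factorizes over the $F$-components of $U$, and all factors except that of the component of $i$ cancel in $R_F$.
Hence the variables of any monomial in the Taylor series of $R_F$ form a connected set containing $i$.
The coefficient of that monomial depends only on the edges of $F$ meeting this set.

Let $\Lambda$ be the set of nodes at $F$-distance less than $n$ from $i$, and let $F'$ be the set of edges of $F$ meeting $\Lambda$.
We have shown that $R_F$ and $R_{F'}$ agree up to degree $n$, and that these terms involve only variables in $\Lambda$.
Suppose that the girth exceeds $2n$.
Then $j\notin\Lambda$ and $F'$ is a tree.
Thus $\hat\Theta^i_{F'}=0$, which means $p_i^{F'}=\hat b_i$.

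Let $z$ be $z^F$, with or without its $j$th coordinate replaced by $0$.
It agrees with $z^{F'}$ on $\Lambda$.
The function $R_F(tz/\lambda)-R_{F'}(tz^{F'}/\lambda)$ is bounded by $2$ for $|t|<1$ and is $O(t^{n+1})$.
By the Schwarz lemma its modulus at $t=\lambda$ is at most $2\lambda^{n+1}$.
Hence $p^F_i(+)$ and $p^F(x_i=+1\mid x_j=+1)$ are both within $2\lambda^{n+1}$ of $\hat b_i(+)$.
Likewise $p^F_j(+)$ is within $2\lambda^{n+1}$ of $\hat b_j(+)$.
The entries of $p^F_{ij}$ are fixed polynomials in these three numbers, so \eref{indep} holds once $n$ is large in terms of $h_0$ and $\zeta$.

\emph{Weak couplings.}
Let $\mu_l$ be the mean of $x_l$ under $p^F$, and let $m_l=\tanh u_l$ be its mean under $\hat b_l$.
Since $\hat\Theta^l_F\ge0$, equation \eref{marginal} gives $0\le\mu_l\le m_l$.
Covariances of spins are non-negative by Griffiths' inequality.
If all fields are multiplied by $t\ge0$, then $\mu_l$ vanishes at $t=0$ and is concave in $t$ by the GHS inequality \cite{GHS}.
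Differentiating at $t=1$ gives
\[
h_0\sum_{l'}\mathrm{Cov}(x_l,x_{l'})\le\mu_l\le1.
\]
In what follows, sums over $l$ run over the $F$-neighbours of a node $v$.
The variance of $Y_v=\sum_lJ_{vl}x_l$ is at most $\sigma^2:=J_0K/h_0$.
The conditional mean of $x_v$ given the other spins is $\tanh(h_v^F+Y_v)$.
The first two derivatives of $\tanh$ are bounded by $1$, so
\begin{equation}
|\mathrm{Cov}(x_i,x_j)|\le\sigma,\qquad
\mu_v\ge\tanh\Bigl(h^F_v+\sum_lJ_{vl}\mu_l\Bigr)-\sigma^2. \label{meanfield}
\end{equation}
From \eref{lbp} we have $\tanh w_{l\to v}\le m_l\tanh J_{vl}\le\tanh(J_{vl}m_l)$.
Therefore $u_v\le h_v^F+\sum_lJ_{vl}m_l$.

Let $s\in[0,1]$ be the minimum of $\mu_v/m_v$ over all nodes, and let $v$ attain it.
By \eref{meanfield} and the concavity of $\tanh$,
\[
sm_v\ge\tanh\bigl(su_v+(1-s)h_v^F\bigr)-\sigma^2\ge sm_v+(1-s)\tanh h_0-\sigma^2 .
\]
Thus $|\mu_l-m_l|\le1-s\le\sigma^2/\tanh h_0$ at every node.
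Together with the covariance bound in \eref{meanfield}, this gives \eref{indep} for small $J_0$.
\end{proof}

\begin{thm}\label{comparison}
For $h_0,K>0$ and $q\in(0,1)$ there are $g$ and $J_0>0$ with the following property.
Let a reference model satisfy $h_i\ge h_0$ and $\sum_jJ_{ij}\le K$ for all $i$.
Suppose that $G$ has girth at least $g$, or that all $J_{ij}\le J_0$.
Then $\Theta\ne0$, $|\log\Theta|\le N$ and $|M_k|\le\hat\gamma_k/2$ on the polydisc $|\beta_{ij}|\le q\hat\beta_{ij}$, $|\gamma_i|\le\hat\gamma_i$.
\end{thm}
\begin{proof}
We have $\hat\psi_{ij}=\hat b_{ij}(x_i\mid x_j)/\hat b_i(x_i)$.
Changing $x_j$ alters this conditional probability by a factor at most $e^{4J_{ij}}$, so $|\hat\psi_{ij}-1|\le e^{4J_{ij}}-1$.
For $ij\notin F$, lemma \ref{local} gives
\[
\frac{\hat\Theta_{F\cup\{ij\}}}{\hat\Theta_F}
=1+\sum_{x_i,x_j}(p^F_{ij}-\hat b_i\hat b_j)(\hat\psi_{ij}-1)\le1+\zeta(e^{4J_{ij}}-1).
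\]
Adding the edges at $v$ one at a time, we get
\[
\hat\Theta[U]\le\exp\bigl(\zeta(e^{4K}-1)\bigr)\,\hat\Theta[U\setminus v].
\]
For small $\zeta$, lemma \ref{positivity} applies with $\eta=(1/q-1)/2$.
\end{proof}

\section{Expansions below the threshold}
\subsection{The uniform reference model}\label{uniform}
Let $\gamma=2\sinh u>0$ and $0<\hat\beta\le\beta_c$.
Take $\hat b_i\propto e^{ux_i}$ at every node and $\hat\beta_{ij}=\hat\beta$ on every edge.
Then $\xi_i(+)=-e^{-u}$ and $\xi_i(-)=e^u$, so
\[
\hat\psi(+,+)=1+\hat\beta e^{-2u},\qquad \hat\psi(-,-)=1+\hat\beta e^{2u},\qquad \hat\psi(\pm,\mp)=1-\hat\beta .
\]
This has the form \eref{psihat} with constant $J$ and $w$ given by
\begin{equation}
e^{4J}=\frac{(1+\hat\beta e^{2u})(1+\hat\beta e^{-2u})}{(1-\hat\beta)^2},\qquad
e^{4w}=\frac{1+\hat\beta e^{2u}}{1+\hat\beta e^{-2u}} . \label{Jw}
\end{equation}
The consistency of the beliefs is equation \eref{lbp}, with fields
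\[
h_i=u-d_iw\ge u-\Delta w .
\]
The message $w$ increases strictly with $\hat\beta$, and solving $\Delta w=u$ gives exactly $\hat\beta=\beta_c$.
We therefore have a reference model, and its fields are bounded away from zero if $\hat\beta<\beta_c$.

\begin{thm}\label{zerofree}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge3$. Let $\gamma>0$ and $q\in(0,1)$.
Suppose that one of the following holds:
\begin{enumerate}
\item the girth of $G$ is at least a constant $g(\Delta,\gamma,q)$;
\item $\Delta$ is at least a constant $\Delta_1(\gamma,q)$;
\item $q\le4/23$.
\end{enumerate}
Then $\Theta\ne0$, $|\log\Theta|\le N$ and $|M_k|\le\gamma/2$ on the polydisc $|\beta_{ij}|\le q\beta_c$, $|\gamma_i|\le\gamma$.
\end{thm}
\begin{proof}
In the first two cases we take $\hat\beta=\sqrt q\,\beta_c$ and apply theorem \ref{comparison} with $\sqrt q$ in place of $q$.
For (i) we use $h_0=u-\Delta w$ and $K=\Delta J$.

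For (ii), note that $\Delta\beta_c\to2u/\sinh2u$ as $\Delta\to\infty$.
By \eref{Jw}, $w\sim\frac12\hat\beta\sinh2u$ and $J\sim\hat\beta\cosh^2u$.
Thus $u-\Delta w\to(1-\sqrt q)u$, the product $\Delta J$ stays bounded, and $J\to0$.
So $h_0$ and $K$ can be chosen independently of large $\Delta$, and eventually $J\le J_0$.

For (iii) we take $\hat\beta=\beta_c$ and put $y=e^{-2u}$.
By Griffiths' inequality, the configurations with $x_v=+1$ carry at least half of $\hat\Theta[U]$.
Since $\hat b_v(+)=1/(1+y)$ and $\hat\psi(+,\cdot)\le1+y/(\Delta-1)$,
\[
\frac{\hat\Theta[U]}{\hat\Theta[U\setminus v]}\le\frac{2}{1+y}\Bigl(1+\frac{y}{\Delta-1}\Bigr)^{\Delta}
\le\Bigl(\frac{\Delta}{\Delta-1}\Bigr)^{\Delta}\le\frac{27}{8}.
\]
The second inequality holds because its left side increases with $y\in[0,1]$.
Lemma \ref{positivity} with $\eta=19/8$ gives the assertion.
\end{proof}

\subsection{Truncation and marginals}
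Let $P_m$ and $Q_{k,m}$ be the Taylor polynomials of $\log\Theta$ and $M_k$ of total degree $m$ in the variables $\beta_{ij}$.

\begin{cor}\label{truncation}
Under the assumptions of theorem \ref{zerofree}, let a fixed point satisfy $|\gamma_i|\le\gamma$ and $|\beta_{ij}|\le\rho q\beta_c$, where $0<\rho<1$. Then
\begin{equation}
\Bigl|\log\frac{Z}{Z_B}-P_m\Bigr|\le\frac{N\rho^{m+1}}{1-\rho},\qquad
|M_k-Q_{k,m}|\le\frac{\gamma\,\rho^{m+1}}{2(1-\rho)} .
\end{equation}
If the girth is at least $\ell$ and $|\gamma_k|>\gamma\rho^{\ell}$, then $p_k(+)-p_k(-)$ has the sign of $b_k(+)-b_k(-)$.
\end{cor}
\begin{proof}
Replace every $\beta_{ij}$ by $t\beta_{ij}$.
By theorem \ref{zerofree}, $\log\Theta$ and $M_k$ are holomorphic for $|t|\le1/\rho$ and bounded by $N$ and $\gamma/2$.
Cauchy's estimate gives the two inequalities.
Every term of $\Theta_E^k$ contains a cycle, so $M_k=O(t^\ell)$.
The Schwarz lemma gives $|M_k|\le\gamma\rho^\ell/2$ at $t=1$, and the last assertion follows from \eref{marginal}.
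\end{proof}
For a node on the cycle of a graph with a single cycle, the two signs always agree \cite{WF}.
The corollary allows any number of cycles.

\subsection{Example}\label{example}
Let $\Delta=3$ and $e^{2u}=8$, so that the beliefs at the nodes lie in $[1/9,8/9]$.
Then $\beta_c=2/5$.
At $\hat\beta=2/5$, equation \eref{Jw} gives $e^{2J}=7/2$, and hence $(\Delta-1)\tanh J=10/9>1$.
For $\hat\beta$ slightly below $2/5$, the uniform reference model on a cubic graph is a low temperature ferromagnet in a small field.
It has three homogeneous LBP fixed points.
Thus the range of theorem \ref{main}(i) extends past uniqueness on the tree.

\section{Approximation algorithm}
\subsection{Summing the series}
We first suppose that the beliefs are known.
The algorithm is Barvinok's truncation method \cite{Bar}, with the coefficients computed on connected subgraphs as in \cite{PR}.

\begin{lem}\label{summing}
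Under the assumptions of corollary \ref{truncation}, with $\Delta,\gamma,\rho$ fixed, let the beliefs be given as rational numbers.
Then $\log\Theta$ and all $p_k(+)$ can be computed within $\pm\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.
\end{lem}
\begin{proof}
It suffices to compute $P_m$ and $Q_{k,m}$ for some $m=O(\log(N/\varepsilon))$.
The formal series $\sum_{F'\subset F}(-1)^{|F\setminus F'|}\log\Theta_{F'}$ consists of the monomials of $\log\Theta$ whose set of edge variables is exactly $F$.
These monomials have degree at least $|F|$.
There are none unless $F$ is connected, because $\log\Theta_F$ is additive over components.
The same holds for $\Theta^k_F/\Theta_F$, which depends only on the component of $k$.

A connected set of at most $m$ edges is traced by a walk of length $2m$.
There are thus at most $N\Delta^{2m}$ such sets.
Each is treated up to order $m$ in $e^{O(m)}$ arithmetic operations.
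Since $\beta_{ij}\xi_i\xi_j=b_{ij}/(b_ib_j)-1$, the numbers $r(C)$ and $\sqrt{b_k(+)b_k(-)}\,r^k(C)$ are rational, and all numbers in the computation have polynomial length.
\end{proof}

\subsection{Finding the fixed point}
LBP may converge to a wrong fixed point, so we find the right one by minimization.
We use the sharp hypercontractive inequality for a biased bit, due to Lata{\l}a and Oleszkiewicz (see \cite{Ole} and theorem 10.18 of \cite{OD}).
In our notation it states that, for real $\Delta'>2$ and $s=\Delta'/(\Delta'-1)$,
\begin{equation}
c_0^2+\beta_c(\Delta',|\gamma_i|)\,c_1^2\le\|c_0+c_1\xi_i\|^2_{L^s(b_i)}\qquad(c_0,c_1\in\mathbb R). \label{hyper}
\end{equation}
Here $\beta_c(\Delta',0)=1/(\Delta'-1)$.
Thus the threshold \eref{betac} is the square of the optimal hypercontractivity constant.

\begin{lem}\label{minimum}
Let $\beta<\beta_c(\Delta,\gamma)$. There is $\kappa>0$ with the following property.
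On any graph of maximum degree at most $\Delta$, a fixed point $b$ with $|\gamma_i|\le\gamma$ and $|\beta_{ij}|\le\beta$ satisfies
\[
\mathcal F(b')\ge-\log Z_B+\kappa\sum_iD(b'_i\|b_i)
\]
for every consistent family $b'$.
\end{lem}
\begin{proof}
Choose $\Delta'>\Delta$ with $\beta\le\beta_c(\Delta',\gamma)$.
Write $a_i:=(b'_i/b_i)^{1/s}=c_{i0}+c_{i1}\xi_i$, which has norm $1$ in $L^s(b_i)$.
By the Cauchy--Schwarz inequality and \eref{hyper},
\[
\sum_{x_i,x_j}b_{ij}a_ia_j=c_{i0}c_{j0}+\beta_{ij}c_{i1}c_{j1}\le1 .
\]
Jensen's inequality then gives
\[
D(b'_{ij}\|b_{ij})\ge\sum_{x_i,x_j} b'_{ij}\log(a_ia_j)=\Bigl(1-\frac1{\Delta'}\Bigr)\bigl(D(b'_i\|b_i)+D(b'_j\|b_j)\bigr).
\]
Substituting in \eref{bethe} proves the lemma with $\kappa=1-\Delta/\Delta'$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}(i) and (ii)]
In each case we can choose $q$ such that theorem \ref{zerofree} applies and $\beta<q\beta_c$.
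For (ii) we take $q=4/23$ or $q=1-\delta/2$.
Fix $\rho<1$ with $\beta<\rho q\beta_c$.
Let $b$ be the unknown fixed point.

Write $\psi_{ij}$ as $e^{J_{ij}x_ix_j}$ times functions of one spin, and form a double cover of the MRF with nodes $(i,\pm)$.
An edge with $J_{ij}\ge0$ is lifted within each sheet, and an edge with $J_{ij}<0$ is lifted across the sheets.
After reversing the spins on one sheet, all couplings are non-negative.
For such a model, the algorithm of Weller and Jebara \cite{WJ} finds beliefs whose Bethe free energy is within $\tau^2$ of the global minimum, in time polynomial in the input size and $1/\tau$.

The lift of $b$ is a fixed point of the cover, with Bethe approximation $Z_B^2$, and lemma \ref{minimum} applies to it.
We therefore obtain $\log Z_B$ within $\tau^2$.
By Pinsker's inequality we also obtain rational node beliefs $b'_i=b_i+O(\tau)$.
We may assume $|\gamma_i'|\le\gamma$, since the interval defined by this bound contains $b_i(+)$.

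Let $b'_{ij}$ be the unique positive distribution with marginals $b'_i,b'_j$ and the odds ratio $e^{4J_{ij}}$ of $b_{ij}$.
It is found by solving a quadratic equation, and it has the form $b'_{ij}\propto b_{ij}\exp(t\xi_i+t'\xi_j)$.
Consider the map from $(t,t')$ to the means of $(\xi_i,\xi_j)$.
Its Jacobian at the origin is symmetric with eigenvalues $1\pm\beta_{ij}\ge1/2$, and its second derivatives are bounded in terms of $\gamma$.
The inverse function theorem gives $t,t'=O(\tau)$ for small $\tau$, uniformly over the class.
Hence $b'_{ij}/b_{ij}=1+O(\tau)$.
This remains true after $b'_{ij}$ is rounded to a rational distribution with the same marginals.

For small $\tau$ we have $|\beta'_{ij}|\le\rho q\beta_c$.
The sum over $x$ in \eref{theta} has positive terms, and each changes by a factor $e^{O(N\tau)}$ when $b$ is replaced by $b'$.
We take $\tau$ to be a small constant times $\varepsilon/N$ and apply lemma \ref{summing} to $b'$.
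\end{proof}

\section{Above the threshold}
\subsection{Two phases at $\beta_c$}\label{phases}
Fix $\Delta\ge3$ and $u>0$.
We take the uniform model of section \ref{uniform} at $\hat\beta=\beta_c$, and write $b$ and $\psi$ for its node belief and its edge function.
On a $\Delta$-regular graph it is the Ising model with coupling $J$ in zero field, since $u=\Delta w$.

By \eref{lbp}, $w$ is a positive solution of $\tanh w=\tanh J\tanh((\Delta-1)w)$.
Such a solution exists only if $(\Delta-1)\tanh J>1$, and it is then unique.
Consequently
\[
\nu^\pm(x,x')\propto\exp\bigl(Jxx'\pm(\Delta-1)w(x+x')\bigr)
\]
are the edge marginals of the plus and minus states on the $\Delta$-regular tree.
By \eref{psihat},
\begin{equation}
\frac{\nu^+(x,x')}{\psi(x,x')}=b(x)b(x'),\qquad
\frac{\nu^-(x,x')}{\psi(x,x')}=A\,\tilde b(x)\tilde b(x'), \label{cavity}
\end{equation}
where $A>0$ and $\tilde b(x)\propto e^{-(\Delta-2)wx}$ is a probability distribution.
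The mean of $\xi$ is $0$ under $b$.
Under $\tilde b$ it is a number $y>0$, because $\tilde b(-)>b(-)$.
The function $\varphi=\xi(x)\xi(x')/\psi(x,x')$ therefore has mean $0$ under $\nu^+$ and mean $\omega:=Ay^2>0$ under $\nu^-$.

Let $\Gamma_n=(V_n,E_n)$ be $\Delta$-regular edge expanders whose girth tends to infinity.
Expansion means that every set $S$ of at most half the nodes has at least $c_0|S|$ boundary edges, for a constant $c_0>0$.
Such graphs exist, since a random regular graph expands with high probability and exceeds any fixed girth with probability bounded away from zero \cite{Bol}.
Let $\pi_n$ be the zero field Ising measure on $\Gamma_n$, and let $\pi_n^\pm$ be $\pi_n$ conditioned on $\pm\sum_ix_i>0$.
Write $x_e$ for the pair of spins on an edge $e$.

We use theorem 2.5 of Montanari, Mossel and Sly \cite{MMS}.
It gives, for any uniformly bounded functions $a_{e,n}$,
\begin{equation}
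\frac1{|E_n|}\sum_{e\in E_n}\bigl(a_{e,n}(x_e)-\nu^\pm(a_{e,n})\bigr)\to0
\quad\mbox{in $\pi_n^\pm$-probability.} \label{mms}
\end{equation}
Moreover $\pi_n-(\pi_n^++\pi_n^-)/2\to0$ in total variation.
To see this, condition on all spins outside an independent set of size at least $|V_n|/(\Delta+1)$.
The remaining spins are independent and uniformly non-degenerate, so $\pi_n(\sum_ix_i=0)=O(|V_n|^{-1/2})$.

\begin{cor}\label{zeros}
Let $\theta_n(z)$ be the polynomial $\Theta$ of $\Gamma_n$ with all $\gamma_i=2\sinh u$ and all $\beta_{ij}=z$.
Then $\theta_n$ has a zero that tends to $\beta_c$.
Hence theorem \ref{zerofree} fails for every $q>1$, at every girth.
\end{cor}
\begin{proof}
The ratio $\theta_n(\beta_c+s/|E_n|)/\theta_n(\beta_c)$ is the $\pi_n$-mean of $\prod_e(1+s\varphi(x_e)/|E_n|)$.
It is bounded on compact sets of $s\in\mathbb C$, and by \eref{mms} it converges to $(1+e^{\omega s})/2$.
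The limit vanishes at $s=\mathrm i\pi/\omega$, so Hurwitz's theorem applies.
\end{proof}

\subsection{Hardness}
We use the two phases as a bit, following the method of Sly \cite{Sly} and Sly and Sun \cite{SlySun}.
Here the relative weight of the phases is adjusted by a change of order $1/|E_n|$ in the correlations.

\begin{lem}\label{gadget}
Let $\beta>\beta_c$ and $W>0$, and let $T,g$ be positive integers.
There are a graph $\Gamma$ of maximum degree at most $\Delta$ and girth at least $g$, and a rational $\beta^+\in(0,\min(\beta,1))$, with the following properties.
\begin{enumerate}
\item $\Gamma$ has $2T$ nodes of degree $\Delta-1$, called terminals, at mutual distances at least $g$.
\item Under the distribution proportional to $\prod_ib(x_i)\prod_{ij}(1+\beta^+\xi_i\xi_j)$, the probability of each configuration $x$ of the terminals is within a factor $2$ of
\begin{equation}
\frac{1}{1+W}\Bigl(\prod_vb(x_v)+W\prod_v\tilde b(x_v)\Bigr). \label{mixture}
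\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Choose edges $e_1,\ldots,e_T$ of $\Gamma_n$ independently and uniformly.
Let $H$ be any function of the spins with $|H|\le1$, and let $\sigma\in\{\pm1\}^2$.
Put $I_e=1\{x_e=\sigma\}-\nu^+(\sigma)$.
For suitable signs $\epsilon_e$,
\[
\frac1{|E_n|}\sum_e|\pi_n^+(HI_e)|\le\pi_n^+\Bigl(\Bigl|\frac1{|E_n|}\sum_e\epsilon_eI_e\Bigr|\Bigr).
\]
By \eref{mms} the right side tends to $0$, uniformly in the signs and hence in $H$.
We apply this inductively, with $H$ the indicator of a configuration on the previously chosen edges.
It follows that the expected total variation distance between the $\pi_n^+$-law of $(x_{e_1},\ldots,x_{e_T})$ and $(\nu^+)^{\otimes T}$ tends to $0$.
The edges are at mutual distances at least $g$ with probability tending to $1$.
We can therefore fix, for large $n$, edges at these distances for which the law converges to $(\nu^+)^{\otimes T}$.
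By symmetry their $\pi_n^-$-law converges to $(\nu^-)^{\otimes T}$.

Delete these edges and take their ends as terminals.
Property (i) holds once the girth of $\Gamma_n$ exceeds $g$.
Define $s\in\mathbb R$ by $e^{\omega s}A^T=W$, and take rational numbers $\beta^+=\beta_c+(s+o(1))/|E_n|$.
The density of the distribution in (ii) with respect to $\pi_n$ is proportional to
\[
(1+o(1))\exp\Bigl(\frac{s}{|E_n|}\sum_{e\in E_n}\varphi(x_e)\Bigr)\prod_{l=1}^T\frac1{\psi(x_{e_l})},
\]
with an error uniform in $x$.
The exponential is bounded.
It tends in probability to $1$ under $\pi_n^+$ and to $e^{\omega s}$ under $\pi_n^-$.
By \eref{cavity}, the law of the terminals converges to \eref{mixture}.
This limit is positive on a finite set, so (ii) holds for large $n$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}(iii)]
By continuity we may decrease $u$ slightly so that $e^u$ is rational and still $\beta>\beta_c$.
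This only shrinks the class.
There is $\varepsilon_0>0$ such that it is NP-hard to approximate the independence number $\alpha(B)$ of a cubic graph $B$ on $n$ nodes within $\pm\varepsilon_0n$ \cite{AK}.

Fix $W$ with $\log W>3/\varepsilon_0$, and a rational $\beta^-$ with $0<\beta^-<\min(\beta,e^{-2u})$.
The function $1-\beta^-\xi(x)\xi(x')$ is then positive.
Choose an even $\ell$ with $(1-\beta^-y^2)^\ell\le1/W$.
Let $\Gamma$ be given by lemma \ref{gadget} with $2T=3\ell$.
None of these choices depends on $B$.

Replace each node of $B$ by a copy of $\Gamma$.
For each edge of $B$, join the two copies by a matching of $\ell$ terminals, using every terminal once.
Give all nodes the belief $b$.
Give the edges inside the copies the correlation $\beta^+$, and the matching edges the correlation $-\beta^-$.
These beliefs are positive, rational and consistent.
By section 2.1 they define a member of $\mathcal M(\Delta,\gamma,\beta)$ with $Z=\Theta$.
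A cycle that uses a matching edge crosses some copy between two distinct terminals, so the girth is at least $g$.

Let $\Theta_\Gamma$ be the value of $\Theta$ for one copy.
Then $Z/\Theta_\Gamma^n$ is the mean of $\prod(1-\beta^-\xi_i\xi_j)$ over the matching edges, with the copies independent.
Replacing the law of the terminals of each copy by \eref{mixture} changes this mean by a factor between $2^{-n}$ and $2^n$.
Let $S$ be the set of copies in which the second term of \eref{mixture} is chosen.
A matching edge contributes $1-\beta^-y^2$ if both of its copies are in $S$, and $1$ otherwise.
Hence $Z\,((1+W)/\Theta_\Gamma)^n$ is within a factor $2^n$ of
\[
\Sigma:=\sum_{S\subset V(B)}W^{|S|}(1-\beta^-y^2)^{\ell\,e(S)},
\]
where $e(S)$ is the number of edges of $B$ inside $S$.

Since $|S|-e(S)\le\alpha(B)$ for every $S$, we have $W^{\alpha(B)}\le\Sigma\le2^nW^{\alpha(B)}$.
An estimate of $\log Z$ within $\pm n$ thus determines $\alpha(B)$ within $(1+2\log2)n/\log W<\varepsilon_0n$.
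This proves the assertion with $c=1/|V(\Gamma)|$.
\end{proof}

\section{Concluding remarks}
On graphs of large girth, the number $\beta_c$ is both the radius of convergence of the expansion of $\log\Theta$ and the boundary of efficient approximation.
It is smaller than $1/(\Delta-1)$, the value at which linearized messages begin to grow.
The obstruction is a second phase, far from the given beliefs, which overtakes them while they are still locally stable.

The threshold concerns a whole class of models, and special families such as homogeneous antiferromagnets remain tractable beyond it.
For a particular model, theorem \ref{comparison} can be applied with a non-uniform reference model and may give a larger domain.

Two questions remain.
We have not treated the point $\beta=\beta_c$.
We also do not know whether the girth assumption in theorem \ref{main}(i) can be removed for every $\Delta$, that is, whether the factor $6$ in part (ii) can be reduced to any number greater than $1$.

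\end{document}
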